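\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\qed}{\hfill$\blacksquare$}

\title{Linear Distributed Observers of Any Order Need Nearly Exponentially Many Iterations on Switching Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid observer of Wang, Liu and Morse lets $m$ agents estimate the state of a jointly observable system $\dot x=Ax$, $y_i=C_ix$, at any rate $\lambda$ over a strongly connected graph which switches arbitrarily. It uses $q$ rounds of communication in each interval of length $T$. This paper asks how far a better design can reduce $q$. The designs allowed are all linear observers, of any order and with any time-varying gains, in which an agent's gains depend on the graph only through its current set of neighbors. Convergence is required to be uniform over the switching. It is shown that if $b$ agents cannot see an eigenvector with eigenvalue $\sigma$, and $b$ is large, then $q\ge(\lambda+\operatorname{Re}\sigma)T\,2^{cb/\log^6b}$, where $c>0$ is an absolute constant. An observer in the same class is given which works for every jointly observable system with $q=(m-1)\lceil2^m(\lambda+a)T\rceil$, where $a>-\lambda$ is the spectral abscissa of $A$. For fixed $(\lambda+a)T$, the worst case number of iterations is therefore $2^{m^{1-o(1)}}$. If gains may also depend on an agent's own past neighbor sets, $m(m-1)/2$ iterations are enough.
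\end{abstract}

\section{Introduction}

The hybrid observer of \cite{WLM} tolerates arbitrary changes in a strongly connected neighbor graph. It does so by running $q$ iterations of a projection and averaging algorithm \cite{MLM} between consecutive event times. The value of $q$ prescribed in \cite{WLM} contains the factor $m^{(m-1)^2}$, where $m$ is the number of agents. That paper expects its estimate to be conservative, and it also observes that transmission delays will limit the $q$ which can be used.

The averaging rule is a natural suspect. It treats all neighbors alike, uses no negative weights, and keeps only one vector per agent. One might hope that momentum, internal models, or separate processing of each neighbor's data would reduce $q$ to a polynomial in $m$. This paper shows that they cannot. For every linear observer whose gains are set by the current neighbors, the worst case $q$ is at least $2^{cm/\log^6m}$, however much the agents store and transmit. A design with $q$ of order $m2^m$ shows that the exponent is correct up to the logarithmic factor.

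\medskip\noindent{\bf Notation:} All measures are on finite sets. The total variation of $\mu$ is $|\mu|$, and a point is identified with the unit mass at that point. The set $\{1,\dots,m\}$ is written $\mathbf m$.

\subsection{The Problem}

Agent $i\in\mathbf m$ measures the output $y_i$ of the jointly observable system
\begin{equation}\label{sys}
\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\mathbb R^n .
\end{equation}
At time $t$ it can hear the agents in a set $\mathcal N_i(t)$, which contains $i$. These sets define the directed neighbor graph $\mathbb N(t)$. The graph is strongly connected at every time and is otherwise arbitrary. The agents broadcast synchronously, $q$ times in each interval of length $T$. Given $\lambda>0$, the problem is to find how large $q$ must be for some linear observer to make all estimation errors decay like $e^{-\lambda t}$.

\subsection{Background}

On a fixed, known graph, linear observers need only one exchange per sample \cite{PM}. For switching graphs, \cite{WLM,split} give sufficient numbers of iterations, and \cite{KLS} gives stability conditions for one continuous-time design. The trade-off between communication, connectivity and observability in existing designs is reviewed in \cite{ZYFC}. The observer of \cite{MRBS} handles switching with one exchange per sample. It uses counters which record the age of information, so its gains depend on the history of the graph, and it lies outside the class studied here.

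Equal-neighbor averaging and random walks can be exponentially slow on changing graphs \cite{OT13,DR}, but these results concern particular algorithms. The lower bounds for classes of algorithms in \cite{OT11,KGGR} are polynomial, and concern averaging and optimization on undirected graphs. I know of no published superpolynomial lower bound which allows arbitrary signed gains and arbitrary order.

Three known ideas are used below. Certifying a lower bound by a signed measure is the method of dual polynomials \cite{BT}. Repairing a balanced tree along a single path comes from data structures \cite{AHU,DSST}. The growth of reachable sets in an always connected network is standard \cite{KLO}.

\subsection{Organization}

The class of observers is defined in \S\ref{main}, where the results are stated. The lower bound is proved in \S\ref{analysis}. The observers which give the upper bounds are constructed in \S\ref{upper}.

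\section{Linear Observers}\label{main}

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the iteration times, at most $pq$ of which lie in $[0,pT]$ for each integer $p\geq1$. A {\em linear observer} is a system of the form
\begin{align}
\xi_i(k)&=\sum_{j\in\mathcal N_i(t_k)}H_{ij}\big(k,\mathcal N_i(t_k)\big)\,\xi_j(k-1)+G_i\big(k,\mathcal N_i(t_k)\big)\,y_i,\label{obs}\\
x_i(t)&=F_i(t)\xi_i(k)+F_i'(t)\,y_i,\qquad t\in[t_k,t_{k+1}).\label{out}
\end{align}
Here $\xi_i$ belongs to any real vector space, and the coefficients are arbitrary linear maps. The maps $G_i$ and $F'_i$ act on the whole signal $y_i$ recorded up to $t_{k+1}$. Thus agents may use labels, a common clock, full knowledge of (\ref{sys}), unbounded gains and messages of any length. The synchronous hybrid observer of \cite{WLM} has this form.

The observer {\em attains rate $\lambda$} if there is a constant $c_0$ such that, when all $\xi_i(0)=0$,
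\begin{equation}\label{rate}
\|x_i(t)-x(t)\|\le c_0e^{-\lambda t}\|x(0)\|
\end{equation}
for all $i$, $t$, $x(0)$ and all strongly connected $\mathbb N(\cdot)$. As in \cite{WLM}, the constant does not depend on the switching. Agent $i$ is {\em blind} to an eigenvector $\eta\in\mathbb C^n$ of $A$ if $C_i\eta=0$.

\begin{theorem}\label{T1}
Suppose that $A\eta=\sigma\eta$ with $\eta\ne0$, that at least $b\ge7$ agents are blind to $\eta$, and that some linear observer attains rate $\lambda$. Put $\Gamma=(\lambda+\operatorname{Re}\sigma)T$ and $h=\lceil\log_2b\rceil$.
\begin{enumerate}
\item[(a)] For every integer $d\ge0$ with $3d^2+3d+7\le b$,
\[q\ge\frac{\Gamma\,2^d}{(2d+1)\ln3}.\]
\item[(b)] If $b\ge15000h^6$, then
\[q\ge\frac{\Gamma}{\ln9}\;2^{\,b/(30000h^6)}.\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $m\geq2$, let $a$ be the largest real part of an eigenvalue of $A$, and suppose $\lambda+a>0$. There is a finite-dimensional linear observer which attains rate $\lambda$ with $q=(m-1)\lceil2^m(\lambda+a)T\rceil$.
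\end{theorem}

Part (b) of Theorem \ref{T1} is the main result. Part (a) has a short proof and is the better bound unless $b$ is very large. Both apply with $b=m-1$ when $A=aI_m$ and each agent measures one coordinate. So for fixed $(\lambda+a)T>0$, the least $q$ which serves all $m$-channel systems is $2^{m^{1-o(1)}}$. The case $A=0$ is that of distributed linear equation solvers.

The restriction to current neighbor sets cannot be dropped.

\begin{proposition}\label{P1}
Let $m\geq2$. If agent $i$'s gains may also depend on its own earlier neighbor sets in the same interval of length $T$, then every rate $\lambda$ can be attained with $q=m(m-1)/2$.
\end{proposition}

\section{Analysis}\label{analysis}

The plan is to find a signed measure on strongly connected graph sequences under which one blind agent receives, on average, nothing. The bound on $q$ is large if the total variation of this measure grows slowly with time.

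\subsection{The ladder}

Arcs will be drawn from an agent to its neighbors, and iterations will be counted backwards as {\em steps}. Reversing arcs does not affect strong connectivity.

Let $L=\lfloor(b-1)/3\rfloor$. Among the blind agents choose {\em hubs} $o_0,\dots,o_L$ and two {\em gates} for each {\em level} $r\in\{1,\dots,L\}$. Hub $o_{r-1}$ has arcs to both gates of level $r$. A gate of level $r$ has an arc to $o_r$ if and only if it is {\em open}. Hub $o_L$ has arcs to all remaining agents. Every agent also has a self-arc and an arc to $o_0$.

A level has three {\em settings}: $\mathsf a$ (only the first gate is open), $\mathsf b$ (only the second), and $*$ (both). Every choice of settings gives a strongly connected graph. A {\em cell} is a pair consisting of a level and a step. A measure {\em on} a set of cells is a measure on the assignments of settings to those cells.

A {\em trace} is a walk, over an interval of steps, in the graph with all gates open, together with a list of reports. For each step which starts at a gate, the report says whether that gate is open. It must say open if the step passes through to the hub above. For a measure $\mu$, let $\mu[\gamma]$ be the measure of the set of assignments which agree with the reports of $\gamma$ about the cells of $\mu$. For measures on disjoint cells,
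\[(\mu\otimes\mu')[\gamma]=\mu[\gamma]\,\mu'[\gamma].\]

A trace {\em climbs to $\ell$} if it visits $o_0$ and later visits $o_\ell$. A walk never moves down the ladder except to $o_0$. This gives the {\em single view property}: if a trace does not climb to $\ell$, then above level $\ell$ it visits at most one gate per level, these gates lie on consecutive levels, and it passes through all of them except possibly the last.

\begin{lemma}\label{red}
Let $\ell<L$. Let $\nu$ be a signed measure of total mass $1$ on levels $1,\dots,\ell$ and $N$ steps. If $\nu[\gamma]=0$ for every trace on these steps which climbs to $\ell$, then $q\ln(3|\nu|)\ge\Gamma N$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{red}:} Extend $\nu$ to a measure $\nu'$ by giving level $\ell+1$ the measure $\mathsf a+\mathsf b-*$, each setting being held for all $N$ steps. Set the higher levels to $*$. Then $\nu'$ has mass $1$ and $|\nu'|=3|\nu|$.

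The measure $\nu'$ vanishes on every trace which passes through a gate of level $\ell+1$. If the trace climbs to $\ell$, this holds by hypothesis. If not, it sees just one gate of that level, and the new factor is $1+0-1=0$, or is zero because the reports conflict.

By linearity we may take $x(0)=\eta$, after enlarging $c_0$. All hubs and gates then have $y_i=0$. Fix a positive integer $p$ and unroll (\ref{obs}) and (\ref{out}) at time $t=pNT$. The estimate of $o_0$ becomes a sum over walks of at most $pqN$ steps which start at $o_0$ and end outside the ladder. Each term depends on the graphs only through the neighbor sets met along its walk. As a function of the settings, the estimate is therefore a linear combination of indicators of traces which pass through a gate of level $\ell+1$.

Its integral against the product of $pq$ consecutive copies of $\nu'$ is thus zero. The integral of $x(t)$ is $e^{\sigma t}\eta$. By (\ref{rate}),
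\[e^{(\operatorname{Re}\sigma)pNT}\le(3|\nu|)^{pq}c_0e^{-\lambda pNT}.\]
Now let $p\to\infty$. \qed

\subsection{Screens and towers}

A {\em screen} of height $\ell$ and duration $N$ is a probability measure $\Lambda$ on levels $1,\dots,\ell$ and $N$ steps, together with a nonnegative measure $E$ on the same cells, such that $\Lambda[\gamma]=E[\gamma]$ for every trace on these steps which climbs to $\ell$. We call $E$ its {\em leak}. By Lemma \ref{red}, what is needed is a long screen with a small leak. The {\em trivial screen} has height $1$, duration $1$ and setting $*$. Its leak is $0$, since a climb takes at least two steps.

Screens are combined as follows. Take an ordered rooted tree whose leaves are screens on consecutive time intervals. Let $I_v$ be the union of the intervals of the leaves under node $v$. Each node $v$ other than the root has a {\em block} $B_v$ of consecutive levels. The height of an internal node is the top level of the block of its last child. We require that $B_v$ lie above the height of $v$ and above the blocks of the earlier siblings of $v$.

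Write $\theta_B$ for the law of a uniformly random element of $\{\mathsf a,\mathsf b\}^B$ held constant in time. A {\em tower} $\tau$ is the product of the leaf measures, the measures $\theta_{B_v}$ on the cells $B_v\times I_v$, and a point mass on all other cells up to the height of the root. Its leaves and blocks are its {\em sites}. The leak of a block with $r$ levels is defined to be $2^{-r}$ times the point mass with all settings $*$.

For a set $S$ of sites, let $\tau_S$ be the result of replacing each factor in $S$ by its leak. Put
\[\nu_\tau=\sum_S(-1)^{|S|}\tau_S .\]
This is the product in which every site's leak is subtracted from that site.

\begin{lemma}\label{tower}
If $\gamma$ is a trace on the interval of $\tau$ which climbs to the height of $\tau$, then $\nu_\tau[\gamma]=0$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{tower}:} For a leaf this is the definition of a screen. Otherwise let $v_1,v_2,\dots$ be the children of the root. Fix a climb in $\gamma$ which does not return to $o_0$. Let $v_i$ be the first child such that the climb has passed all of $B_{v_i}$ by the end of $I_{v_i}$. The blocks of siblings are in increasing order, so the climb crosses the whole of $B_{v_i}$ during $I_{v_i}$.

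If the part of $\gamma$ in $I_{v_i}$ climbs to the height of $v_i$, the factor of $\nu_\tau$ from the subtree at $v_i$ vanishes by induction. If it does not, it sees exactly one gate on each of the $r$ levels of $B_{v_i}$, and passes through each. The factor from this block is then $2^{-r}-2^{-r}=0$, or is zero because the reports conflict. \qed

\medskip\noindent{\bf Proof of Theorem \ref{T1}(a):} Build a tower on a complete binary tree with $2^d$ trivial screens as leaves. For each $k\le d$ set aside two blocks of $k$ levels, one for the left children at depth $k$ and one for the right children. Put the blocks of deeper nodes lower. The height is $1+d(d+1)<L$. After division by its mass, $\nu_\tau$ has total variation at most
\[\prod_{k=1}^d\Big(\frac{1+2^{-k}}{1-2^{-k}}\Big)^{2^k}\le9^d,\]
because $y^{-1}\ln\frac{1+y}{1-y}$ increases on $(0,1)$. Apply Lemmas \ref{tower} and \ref{red}. \qed

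\medskip
This construction spends about $d$ levels on each doubling of the duration, since leaks accumulate and must be made very small at the outset. Part (b) depends on reducing leaks after they have accumulated.

\subsection{Balanced measures}

Write $\mu\preceq\mu'$ if there is a nonnegative measure $\rho$ such that $(\mu+\rho)[\gamma]=\mu'[\gamma]$ for all traces. Write $\mu\preceq_\ell\mu'$ if this is required only for traces which climb to $\ell$. Both relations are transitive and are preserved by nonnegative combinations. The first is also preserved by products with nonnegative measures on other cells. Normalizing $\mu+\rho$ gives the following rule.

\begin{quote}
(R) If $\mu$ is a probability measure on levels $1,\dots,\ell$, and $\mu\preceq_\ell E$ with $E\ge0$, then there is a screen on the same cells whose leak is $cE$ for some $c\in(0,1]$.
\end{quote}

Let $B$ be a set of levels. A {\em run} is a choice of one gate on each of several consecutive members of $B$. A measure on the settings of $B$ is {\em balanced} if the measure of the event that all gates of a run are open depends only on the levels of the run. Put $M=2^{4h^2-1}$.

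\begin{lemma}\label{bal}
For each setting $x$ of $B$ there is a balanced measure $\beta(x)\ge x$ with $|\beta(x)|\le M$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{bal}:} For one level take $\beta(\mathsf a)=\beta(\mathsf b)=\mathsf a+\mathsf b$ and $\beta(*)=*$. Otherwise split $B$ as evenly as possible into a lower and an upper half, and write $x=(x',x'')$.

For each level $r$ at which $x''$ is not $*$, form a setting $x''_r$ of the upper half by exchanging the gates at level $r$ and setting all its lower levels to $*$. Let $\alpha''=x''+\sum_rx''_r$. Consider a run from the bottom of the upper half up to level $l$. It is open in $x''_r$ for every $r>l$. It is open in exactly one other term. This is $x''_r$, where $r$ is the highest level at which its gate is closed in $x''$, or $x''$ itself if there is no such level. So the value of $\alpha''$ on this run depends only on $l$.

Construct $\alpha'\ge x'$ symmetrically, for runs which end at the top of the lower half. Extend $\beta$ linearly on each half, and put
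\[\beta(x)=\alpha'\otimes\alpha''+|\alpha''|\,\big(\beta(\alpha')-\alpha'\big)\otimes{*}+|\alpha'|\;{*}\otimes\big(\beta(\alpha'')-\alpha''\big).\]
Then $\beta(x)\ge x$. On a run which meets both halves, the value of every factor depends only on the levels. On a run in the lower half, the value is that of $|\alpha''|\beta(\alpha')$ plus a constant. The upper half is similar. Hence $\beta(x)$ is balanced.

Since $|\alpha'||\alpha''|\le b^2$, each of the at most $h$ stages of the recursion multiplies the bound on the mass by at most $2b^2$. Finally, $2(2b^2)^h\le M$. \qed

\subsection{Reducing a leak}

The structure of a leak will matter as well as its mass. Fix a nonnegative measure $E_0$ on the cells of some screen. It represents a leak which is to be dealt with later.

Let $\mathcal P$ be a finite set of screens. A {\em word} is a product of members of $\mathcal P$ and copies of $E_0$ on consecutive intervals, with a point mass on the remaining cells. A word with $f$ screens and $g$ copies of $E_0$ has {\em weight} $z^f\delta^g$ at $(z,\delta)$. Weight extends linearly to nonnegative combinations of words. The terms with $g=0$ form the {\em new part} of a combination.

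Call $\mathcal P$ a {\em $(z,\delta)$-system over $E_0$} if the leak of each member is given as a finite nonnegative combination of words, of total weight at most $1$, in which every word with $g=0$ has $f\ge2$. Put
\[s=100h^3,\qquad Q=2^s .\]
Then
\begin{equation}\label{par}
(2M)^{6h}\le Q^{1/4},\qquad(1+Q^{-1/4})^{3b}\le2 .
\end{equation}

\begin{lemma}\label{amp}
Let $z\ge Q^2$, and let $\Lambda$ be a screen of height $\ell$ in a $(z,\delta)$-system. Let $D$ be a positive integer with $\ell'=\ell+6hsD\le L$. Then one can add a screen of height $\ell'$, with the same duration as $\Lambda$, so as to obtain a $(z/Q,\delta)$-system. At $(z/Q,\delta)$, the new part of its leak has weight at most $Q^{-D/4}$.
\end{lemma}

The idea is to organize the screens of a leak into a tower, using spare levels. That tower leaks in turn, with smaller weight, and is then repaired. The difficulty is that the spare levels have one random setting over the whole interval, while each block must have a setting of its own. Lemma \ref{forget} will remove the unwanted dependence.

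For the rest of this subsection, weights are taken at $(z/Q,\delta)$. Towers have leaves in the given system and blocks of $s$ levels. They are built on 2--3 trees, in which internal nodes have two or three children and all leaves have equal depth. With at most $b$ leaves, such a tower has depth at most $h$ and at most $3b$ sites.

A {\em fault} at a block replaces the block by its leak, and has {\em size} $1$. A fault at a leaf replaces the leaf by one term $cw$ of its leak. It has size $f+1$, where $f$ is the number of screens in $w$. Thus $\tau_S$ is a sum over the choices of one fault at each site of $S$.

A fault at the leaf $v$, or at the block of $v$, {\em breaks} all proper ancestors of $v$. The maximal unbroken subtrees are still towers, and so is each screen of $w$. Write the measures $\theta_{B_v}$ of the children of broken nodes as averages of point masses. Up to its coefficient, the result is an average of {\em rows}. A row is a product of towers and copies of $E_0$ on consecutive intervals, with a point mass elsewhere. It is an average of words of equal weight, and this common value is its weight.

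A block fault multiplies weight by $Q^{-1}$. Since $z\ge Q^2$, a leaf fault multiplies it by
\[c(z/Q)^{f-1}\delta^g\le cz^f\delta^g\,Q^{-(f+1)}.\]
In summary:
\begin{quote}
(F) A fault of size $u\geq1$ multiplies weight by at most $\pi Q^{-u}$, where the numbers $\pi\ge0$ for the faults at any one site sum to at most $1$.
\end{quote}

For $J\subset B$, let $x^J$ be the setting $x$ with the two gates exchanged on each level in $J$. The same notation is used for measures. Settings of $B$ are held constant in time unless otherwise stated.

\begin{lemma}\label{forget}
Let $\tau$ be a tower with at most $b$ leaves, $B$ a set of levels above its height, and $x$ a setting of $B$. There are finitely many numbers $c_\alpha\ge0$ and rows $R_\alpha$ such that, for all $J\subset B$,
\[\tau\otimes x^J\preceq\sum_\alpha c_\alpha\,R_\alpha\otimes X_\alpha(J).\]
Each $X_\alpha(J)$ is a point mass on the cells of $B$, possibly varying in time. It does not depend on $J$ unless $R_\alpha$ contains $E_0$. Each $R_\alpha$ arises from $\tau$ by a sequence of faults of total size $u_\alpha\ge0$, and
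\begin{equation}\label{cost}
\sum_\alpha c_\alpha\wt(R_\alpha)\,Q^{u_\alpha/2}\le2M\wt(\tau).
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{forget}:} Use induction on the duration of $\tau$, and let $\beta=\beta(x)$. We claim that $\nu_\tau\otimes(\beta^J-\beta)$ vanishes on every trace on the interval of $\tau$. If the trace climbs to the height of $\tau$, this follows from Lemma \ref{tower}. If not, the single view property applies. The indicator of the trace's reports on $B$ is then constant, or the indicator that a run is open, or a difference of two such functions. Since $\beta$ is balanced, $\beta^J$ and $\beta$ give it the same integral.

It follows that
\[\tau\otimes x^J\preceq\tau\otimes\beta^J\preceq\sum_{|S|\text{ even}}\tau_S\otimes\beta+\sum_{|S|\text{ odd}}\tau_S\otimes\beta^J .\]
Expand each $\tau_S$ into rows and $\beta$ into point masses. The first sum has the required form. In the second, apply the induction hypothesis to each tower of each row. These towers are shorter than $\tau$, because a broken root has at least two children, and every word in a leak contains $E_0$ or at least two screens.

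Faults of total size $u$ break at most $hu$ nodes and introduce at most $u$ screens. They therefore leave at most $4hu$ towers, each of which contributes a factor of at most $2M$. By (F) and (\ref{par}), the left side of (\ref{cost}) is at most
\[M\wt(\tau)\Big(1+\max_{u\ge1}Q^{-u/2}(2M)^{4hu}\Big)^{3b}\le2M\wt(\tau).\]
\qed

\medskip\noindent{\bf Proof of Lemma \ref{amp}:} Let $\mu=\Lambda\otimes\theta_{(\ell,\ell']}$. We bound $\mu$ in the order $\preceq_{\ell'}$ by repeatedly rewriting a nonnegative combination of terms.

{\em States.} A state is a row without $E_0$, multiplied by a {\em reserve} $\theta_{(\ell'',\ell']}$ which lies above the row and covers the whole interval. It carries counters $U\ge V\ge0$. The counter $U$ is the total size of all faults so far, and $V$ is the total size of those not yet repaired. A term is {\em finished} if it contains $E_0$ or has $U\ge D$.

An unfinished state has at most $U<b$ leaves. They are kept in one 2--3 tree with at most $2hV$ broken nodes. The broken nodes are closed under taking ancestors, and the maximal unbroken subtrees are the towers of the row.

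This structure can be maintained when faults occur. A block fault breaks at most $h$ nodes. When a leaf is replaced by $f\ge2$ screens, put the first in its place and insert the others one at a time. As usual \cite{AHU}, split any node which acquires four children, adding a new root if necessary. Declare broken all ancestors of the inserted leaf and all nodes created by splitting. This breaks at most $2h$ nodes per insertion and changes no other subtree.

The {\em potential} of a term is its weight, including its coefficient, times $Q^{(U+V)/4}$.

{\em Start.} Replace $\Lambda$ by its leak, which changes nothing on traces that climb to $\ell'$. Words containing $E_0$ are finished; give them $U=V=0$. Give any other word, with $f$ screens, the counters $U=V=f+1$ and a 2--3 tree with all internal nodes broken. Since $(z/Q)^fQ^{(f+1)/2}\le z^f$, the total potential is at most $1$.

Each unfinished state is now rewritten by one of two operations.

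{\em Expansion, when $V=0$.} The row consists of a single tower $\tau$. By Lemma \ref{tower}, on traces which climb to $\ell'$ it equals an alternating sum of the $\tau_S$ with $S\ne\emptyset$. So in the order $\preceq_{\ell'}$ we may replace it by $\sum_{S\ne\emptyset}\tau_S$. A fault of size $u$ adds $u$ to both counters. By (F) and (\ref{par}), the potential is multiplied by at most $(1+Q^{-1/2})^{3b}-1\le1$.

{\em Repair, when $V>0$.} The broken nodes have at most $6hV$ children. Assign each of these children a fresh block from the bottom of the reserve. Do this for the broken nodes in order of decreasing depth, taking the children of each from left to right. The blocks then satisfy the ordering conditions for a tower on the whole tree.

Condition on the setting of the reserve, and write it as $x^J$, where $x$ is $\mathsf a$ on every level. The row has at most $6hV$ towers. For each such tower $\tau$, let $B$ be the union of the fresh blocks which belong neither to the root of $\tau$ nor to an ancestor of that root. Apply Lemma \ref{forget} to $\tau$ and $B$. Multiply these inequalities, leaving all other cells unchanged, and average over $J$.

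Consider a resulting term without $E_0$. For each fresh block $B_v$, the variable $J\cap B_v$ now affects exactly the cells $B_v\times I_v$. These variables are uniform, independent of each other, and independent of the unused reserve. So the term is obtained from a tower on the whole tree by the faults supplied by Lemma \ref{forget}.

Declare all nodes unbroken, and then record these faults as described above. If their total size is $u$, the new counters are $U+u$ and $u$. Terms containing $E_0$ receive counters by the same rule. By (\ref{cost}) and (\ref{par}), the potential is multiplied by at most
\[Q^{-V/4}(2M)^{6hV}\le1 .\]

{\em Conclusion.} Every expansion increases $U$. Every repair either increases $U$ or is followed by an expansion. So the rewriting stops. Along any sequence of operations, the values of $V$ at the repairs sum to less than $D$. The initial reserve of $6hsD$ levels is therefore sufficient.

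Let $E'$ be the sum of the finished terms, expanded into words. Then $\mu\preceq_{\ell'}E'$, and $E'$ has weight at most $1$. Its terms without $E_0$ have at least two screens and have $U\ge D$, so their total weight is at most $Q^{-D/4}$. Rule (R) gives the required screen. Lowering $z$ to $z/Q$ does not increase the weights of the other leaks. \qed

\subsection{Long screens}

Each use of Lemma \ref{amp} costs a factor $Q$ in $z$. We therefore arrange its uses in a recursion of depth less than $h$. For $0\le i<h$ put
\[z_i=Q^{h-i},\qquad\delta_i=2Q^{-2h2^i},\qquad L_i=48h^2s\,(i+1)2^i .\]
Note that $\delta_{i+1}=\delta_i^2/2$.

\begin{lemma}\label{long}
Let $\Lambda$ be a screen with height $\ell$, duration $N$ and leak $E_0$. Suppose $i<h$ and $\ell+L_i\le L$. Then there is a $(z_i,\delta_i)$-system over $E_0$ containing a screen of duration $2^{2^i}N$ and height at most $\ell+L_i$, whose leak has a new part of weight at most $\delta_i/2$.
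\end{lemma}

\noindent{\bf Proof of Lemma \ref{long}:} For $i=0$, take a tower $\tau$ with two leaves equal to $\Lambda$ and two blocks of $5hs$ levels. By Lemma \ref{tower} and (R), there is a screen $\Lambda'$ whose leak is $c\sum_{S\ne\emptyset}\tau_S$ with $c\le1$. The new part has weight at most
\[z_0^2\big((1+z_0^{-5})^2-1\big)\le z_0^{-2}=\delta_0/2 .\]
The rest has weight at most $4(2z_0\delta_0+\delta_0^2)\le1/2$. The leak of $\Lambda$ is the word $E_0$, of weight $\delta_0$. So $\{\Lambda,\Lambda'\}$ is the required system.

Assume the lemma for $i$, and suppose that $i+1<h$ and $\ell+L_{i+1}\le L$. Apply the lemma to $\Lambda$ to get a system containing a screen $\Lambda_1$ with leak $E_1$. Every word outside the new part contains $E_0$. Hence at $(z_i,\delta_{i+1})$ the weight of $E_1$ is at most
\[\delta_i/2+\delta_{i+1}/\delta_i=\delta_i .\]

Apply the lemma to $\Lambda_1$ to get a $(z_i,\delta_i)$-system over $E_1$, containing a screen $\Lambda_2$ of duration $2^{2^{i+1}}N$. In this system, replace every copy of $E_1$ by its expansion into words. By the last inequality, the two systems together form a $(z_i,\delta_{i+1})$-system over $E_0$.

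Now apply Lemma \ref{amp} to $\Lambda_2$ with $D=8h2^{i+1}$. The new part of the resulting leak has weight at most $Q^{-D/4}=\delta_{i+1}/2$. The number of levels added in all is at most $2L_i+6hsD=L_{i+1}$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{T1}(b):} Let $i\geq0$ be the largest integer with $15000h^62^i\le b$. Then $i<h$ and $L_i\le4800h^62^i$, so $1+L_i<L$. Apply Lemma \ref{long} to the trivial screen, whose leak is $E_0=0$. We obtain a screen $\Lambda'$, with leak $E'$, of duration
\[N=2^{2^i}\ge2^{\,b/(30000h^6)}.\]
Words containing $E_0$ are zero. The others are probability measures of weight at least $1$. Hence $|E'|\le\delta_i/2\le1/2$. The measure $\nu=(\Lambda'-E')/(1-|E'|)$ has mass $1$ and $|\nu|\le3$, and it vanishes on traces which climb to the height of $\Lambda'$. Lemma \ref{red} gives $q\ln9\ge\Gamma N$. \qed

\section{Two Observers with Fewer Iterations}\label{upper}

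Both constructions keep the local observers of \cite{WLM}. Let $\Pi_j$ be a matrix of full row rank whose kernel is the unobservable space of $(C_j,A)$, and let $\Pi_jA=\bar A_j\Pi_j$. From $y_j$ alone, agent $j$ computes a signal $w_j$ such that $w_j-\Pi_jx$ decays at a rate $\bar\lambda>\lambda$. By joint observability there are matrices $W_j$ with $\sum_jW_j\Pi_j=I$.

Agent $i$ keeps an estimate $p_{ij}$ of $\Pi_jx$ for each $j$, and outputs $x_i=\sum_jW_jp_{ij}$. Between event times, $\dot p_{ij}=\bar A_jp_{ij}$. During an event interval $[t,t+T)$ the iterations produce an approximation $\hat p_{ij}$ of $w_j(t)$, and agent $i$ sets $p_{ij}(t+T)=e^{\bar A_jT}\hat p_{ij}$. The computations for different $j$ run in parallel, so fix $j$.

\medskip\noindent{\bf Proof of Theorem \ref{T2}:} Agent $i$ has a register $\zeta_i^S$ for each set $S\subset\mathbf m$ containing $i$. Agent $j$ keeps all its registers equal to $w_j(t)$. Begin with $\hat p_{ij}=p_{ij}(t)$, and perform $\lceil2^m(\lambda+a)T\rceil$ sweeps of $m-1$ iterations each.

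At the start of a sweep, each agent $i\ne j$ sets all its registers to $\hat p_{ij}$. At each iteration it replaces $\zeta_i^S$ by the average of
\[\zeta_l^{S\cup\mathcal N_i},\qquad l\in\{i\}\cup(\mathcal N_i\setminus S).\]
At the end of the sweep, every agent sets $\hat p_{ij}=\zeta_i^{\{i\}}$. This is a linear observer.

Read backwards, a sweep is a random walk from $i$ which remembers the set $S$ of agents it has seen. It chooses uniformly between staying and moving to each neighbor not seen before, and it stops at $j$.

Let $Z_k$ be the set of agents reachable from $i$ in $k$ steps. By strong connectivity, $Z_k$ grows at each step until it equals $\mathbf m$, so $j\in Z_{m-1}$. Using self-arcs to wait, choose a walk to $j$ which enters each of its vertices at the earliest possible step. A vertex entered at step $k$ lies outside $Z_{k-1}$, so it has not been seen before. The random walk can therefore follow this walk. If $d_k$ new agents are seen at step $k$, it does so with probability
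\[\prod_k(1+d_k)^{-1}\ge2^{-\sum_kd_k}\ge2^{1-m}.\]

After all the sweeps, $\hat p_{ij}$ is thus a convex combination of $w_j(t)$ and the $p_{lj}(t)$, in which the latter have total coefficient at most $e^{-2(\lambda+a)T}$. Since $2a+\lambda>a$, there is a norm in which $\|e^{\bar A_jT}\|\le e^{(2a+\lambda)T}$. In that norm, $\varepsilon=\max_i\|p_{ij}-\Pi_jx\|$ satisfies
\[\varepsilon(t+T)\le e^{-\lambda T}\varepsilon(t)+e^{(2a+\lambda)T}\|w_j(t)-\Pi_jx(t)\| .\]
The last term decays at rate $\bar\lambda>\lambda$, and errors grow by at most a fixed factor between event times. This proves (\ref{rate}). \qed

\medskip\noindent{\bf Proof of Proposition \ref{P1}:} We again describe a backward walk. On reaching an agent, the walk records that agent's neighbor sets at all earlier iterations of the interval. These are the steps which the walk has yet to take. It then follows a fastest walk to an agent not yet visited, with ties broken by a fixed rule. It stays where it is if there is no such walk.

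A fastest walk takes steps only from visited agents, so it can be computed from the record. If $k<m$ agents have been visited, it has at most $k$ steps, because the reachable set grows at every step. Agent $j$ is therefore reached within $1+2+\dots+(m-1)$ steps.

Give each agent one register for each of the finitely many possible records. Agent $j$ keeps its registers equal to $w_j(t)$. To update a register, agent $i\ne j$ adds its own neighbor sets to the record, computes the next move $l$, and copies agent $l$'s register for the enlarged record. This update is linear, and its coefficients depend only on agent $i$'s own neighbor sets. After $m(m-1)/2$ iterations, the register for the empty record equals $w_j(t)$. Taking it as $\hat p_{ij}$ gives rate $\bar\lambda$. \qed

\section{Concluding Remarks}

A very large $q$ is needed by every linear observer which must tolerate arbitrary directed switching with gains set by the current neighbors. Extra states and signed gains can lower the guarantee in \cite{WLM} to order $m2^m$, but not below $2^{cm/\log^6m}$. To obtain a polynomial $q$, one must restrict the switching or leave the class (\ref{obs}). Proposition \ref{P1} and the observer of \cite{MRBS} are two ways of leaving it.

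The constants in Theorem \ref{T1}(b) have not been optimized, and that bound is of asymptotic interest only. Whether the logarithmic factor in the exponent can be removed is left open. The proof relies on one-way links and on agents not knowing who hears them, so it does not apply to the symmetric graphs of the special case in \cite{WLM}.

\end{document}
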